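# On the Growth of Best Stochastic Regular Grammars

Claude

*Autonomous unpublished manuscript*

The complexity of a stochastic regular grammar is taken to be the sum of its denominators, and the cost of fitting a source with real probabilities is studied. Suppose that the strings of a stochastic regular source first differ, in a letter or in ending, at position $r+1$. For $r\ge1$ it is shown that complexity $(1+o(1))(\ln n)^2/(8r\ln\ln n)$ suffices to come within relative entropy $1/n$ of the source, whatever its size, and is necessary for almost every choice of its probabilities. Suppose also that the source has boundedly many strings of each length. Then, for almost every choice and with probability one, a best grammar for $n$ observations has this complexity and is increasingly ambiguous. Apart from a negligible part, its denominators are the primes up to $(\ln n)/2r$, each taken $r$ times. For $r=0$, under the same assumptions, the complexity grows as a power of $n$, and the exponent is found.

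## 1. INTRODUCTION

Any method of inferring a grammar from data must decide how much accuracy a more elaborate grammar has to buy. Van der Mude and Walker (1978), building on Horning (1969), proposed a simple rule for stochastic regular grammars. The probabilities of the productions of a nonterminal are written over their least common denominator, called its index. The complexity $C(G)$ is the sum of the indices, and a best grammar for a data set $D$ maximizes $2^{-C(G)}P(D\mid G)$. They bounded the complexity of a best grammar by that of a tree grammar, which can exceed the number of observations. They also found one data set, of nine observations, whose best grammars are ambiguous.

This rule is unusual in that it charges for precision in unary. In the familiar two-part codes a real parameter fitted to $n$ observations costs about $\frac12\log_2 n$ bits (Rissanen, 1978; Barron and Cover, 1991), and suitable logarithmic penalties recover the number of states of a hidden Markov source (Gassiat and Boucheron, 2003). Approximating a distribution with a single common denominator, as studied by Reznik (2007), would typically cost a power of $n$ here. Knuth and Yao (1976) showed how to assemble accurate probabilities from few fair coins; see also Saad *et al.* (2020). Their samplers, however, take many silent steps, while a regular grammar must emit a letter at every step.

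In this paper we ask what a best grammar looks like when the source is fixed, its probabilities are real numbers, and the sample grows. We know of no earlier treatment of this question. The answer is that the grammar typically buys precision with ambiguity. It guesses a small prime, makes a choice with that prime as denominator, and lets the probabilities of the different derivations add up as in the Chinese remainder theorem.

We make this exact when the strings of the source first differ at position $r+1\ge2$. For almost every such source we find the least complexity of an accurate grammar, including the leading constant, which depends on $r$ alone. If the source has boundedly many strings of each length, as do all finite and all one-letter languages, the result carries over to best grammars for random samples. We then also identify their indices, and show that unambiguous grammars cost a power of $n$.

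The arithmetic is that of Landau's (1903) problem of the largest least common multiple of integers with a given sum. Chrobak (1986) used it for one-letter automata, where the primes are lengths of cycles. Our Lemma 3 uses the method of Nicolas (1969) for Landau's problem. Most of the remaining work goes into showing that one set of primes can carry all the probabilities of the source at once, and that recursion adds only a lower-order cost.

Section 2 gives the definitions and states the problem. Section 3 proves a lower bound, and Section 4 gives a construction which meets it. In Section 5 we apply these results to best grammars. Section 6 indicates what remains open.

## 2. NOTATION AND DEFINITIONS

DEFINITION. A *stochastic regular grammar* (SRG) $G$ has a start symbol $A_1$ and productions $A\to aB$ and $A\to a$. The productions of each nonterminal $A$ have positive rational probabilities with sum 1. Their least common denominator $d_A$ is the *index* of $A$, and $C(G)=\sum_A d_A$. The probability $P(w\mid G)$ of a string $w$ is the sum of the probabilities of its derivations.

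*Notation.* We regard a production of probability $c/d_A$ as $c$ parallel *edges*. A *run* chooses uniformly among the edges of the current nonterminal at each step. Conversely, a list of edges defines an SRG whose complexity is at most the number of edges. We write $P_G$ for the distribution of the string, finite or infinite, emitted by a run from $A_1$.

DEFINITION. A *source* is like an SRG, except that its probabilities are positive reals. We require that every production occur in a derivation of a string, and that the language $L$ have at least two strings. We write $\mu$ for its distribution on $L$; the length of a string has an exponential tail under $\mu$. The source is *slender* if $L$ has boundedly many strings of each length.

A statement holds for *almost every* source if, for each fixed set of productions, it holds for Lebesgue-almost every assignment of probabilities. Giving each string its own path, we see that this includes almost every distribution on a given finite language.

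DEFINITION. The $j$th *mark* of a string is its $j$th letter together with the information whether that letter is the last. Each production thus emits one mark. The *delay* of a source is the largest $r$ such that all strings of $L$ have the same first $r$ marks. These marks are not final, and mark $r+1$ takes at least two values.

For instance, $\{aa,ab\}$ and $\{ab\}^+$ have delay 1, while $\{a\}^+$ has delay 0.

*Notation.* KL is relative entropy in natural units, $\|\cdot\|$ is total variation distance, and $\chi^2(\mu\|P)=\sum_{w\in L}\mu(w)^2/P(w)-1$. We use the standard inequalities $2\|\mu-P\|^2\le \mathrm{KL}(\mu\|P)\le\chi^2(\mu\|P)$. The letter $p$ denotes a prime, and

$$\Phi(n)=\frac{(\ln n)^2}{\ln\ln n},\qquad W=W(x)=\frac{x^2}{2\ln x}.$$

By the prime number theorem, $\sum_{p\le x}p\sim W$ and $\sum_{p\le x}\ln p\sim x$. Implied constants may depend on the source.

DEFINITION. Let $D_n$ consist of the first $n$ strings of an independent sequence drawn from $\mu$, and let $\hat\mu$ be its empirical distribution. The *cost* of $G$ is

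$$\kappa(G)=C(G)+n\,\mathrm{KL}(\hat\mu\|P_G)/\ln2 .$$

A *best grammar* $\hat G_n$ is any SRG of least cost.

Minimizing $\kappa(G)$ is the same as maximizing $2^{-C(G)}P(D_n\mid G)$. The integer part of $\kappa(G)$ is the search limit of Van der Mude and Walker. We can now state our problem.

DEFINITION. Let $C_\mu(n)$ be the least complexity of an SRG with $\mathrm{KL}(\mu\|P_G)\le1/n$. The *growth problem* is to determine $C_\mu(n)$, and the complexity and form of $\hat G_n$, as $n\to\infty$.

## 3. RESULTS ABOUT ACCURATE GRAMMARS

A small example shows how ambiguity produces large denominators.

EXAMPLE 1. Let $A_1$ have the three edges $aB_5$, $aB_7$, $aB_{11}$. Let $B_5,B_7,B_{11}$ produce $a$ with probabilities $2/5$, $3/7$, $5/11$, and $b$ otherwise. Then $C(G)=26$ and $P(aa\mid G)=494/1155$. An unambiguous grammar with the same distribution needs an index of 1155. ∎

We first bound the denominators which can arise in this way.

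LEMMA 1. *Let all runs of an SRG or source begin with the same $r$ nonfinal marks, and let $b$ be a mark. For $0\le j\le r$ and $A$ reachable in exactly $j$ steps, let $\phi_j(A)$ be the probability that mark $r+1-j$ of a run from $A$ is $b$. Let $U_j$ be the set of such $A$ with $0<\phi_j(A)<1$. Then the $U_j$ are disjoint. For an SRG, $\Lambda_0\cdots\Lambda_r\,\phi_0(A_1)$ is an integer, where $\Lambda_j$ is the least common multiple of the indices in $U_j$.*

*Proof.* Suppose $A\in U_i\cap U_j$ with $i<j$. A run which reaches $A$ in $i$ steps has more than one possible value for mark $i+r+1-j\le r$, a contradiction.

If $A\in U_j$, then $\phi_j(A)$ is an average of $d_A$ values $\phi_{j+1}(B)$, or of $d_A$ zeros and ones when $j=r$. Outside $U_j$ the value is 0 or 1. So, by downward induction, $\Lambda_j\cdots\Lambda_r\,\phi_j(A)$ is an integer. ∎

Next we show that such denominators give no exceptionally good approximations to a typical source.

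LEMMA 2. *Almost every source has the following properties. Here $r$ is its delay, and $\phi$ is the probability of a possible value $b$ of mark $r+1$.*

(i) *For all large integers $S$, we have $|q\phi-h|\ge e^{-3(r+2)\sqrt S}$ whenever $h$ is an integer and $q$ is a product of $r+1$ least common multiples of lists of positive integers, each list having sum at most $S$.*

(ii) *For each $w\in L$ there is $\gamma_w>0$ such that $|\mu(w)-h/q|\ge\gamma_wq^{-3}$ for all fractions $h/q$.*

*Proof.* Both properties hold for almost every real number in $[0,1]$. For (ii) this is standard. For (i), there are at most $e^{3\sqrt S}$ unordered lists when $S$ is large (Hardy and Ramanujan, 1918). The excluded set therefore has measure at most $2e^{-3\sqrt S}$, and the Borel–Cantelli lemma applies.

A nonconstant polynomial pulls null sets back to null sets. So it suffices to show that $\phi$ and $\mu(w)$ are nonconstant polynomials in the probabilities. The sets $U_j$ of Lemma 1 depend only on the productions, and they are disjoint. Hence we may let each $A\in U_j$ put all its probability on a production after which mark $r+1$ can still differ from $b$. At this boundary point $\phi=0$, and so $\mu(w)=0$ for every $w$ whose mark $r+1$ is $b$. Both quantities are positive in the interior. ∎

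We shall also need Landau's estimate, together with a description of the nearly extreme lists.

LEMMA 3. *Let $x\to\infty$ and $\lambda=x/\ln x$. For a list of positive integers with sum $S$ and least common multiple $\Lambda$, put $F=S-\lambda\ln\Lambda+W$. Then $F\ge-o(W)$, uniformly in the list. If $F=o(W)$ and $S=O(W)$, then all but $o(\lambda)$ primes $p\le x$ belong to the list.*

*Proof.* Factor $\Lambda$ into powers $q$ of distinct primes, and assign each $q$ to one member $d$ of the list which it divides. Let $s_d\ge0$ be $d$ minus the sum of the numbers assigned to it. Then

$$S-\lambda\ln\Lambda=\sum_d s_d+\sum_q(q-\lambda\ln q).$$

The terms with $q>x$ are positive, and the proper prime powers $q\le x$ contribute at least $-x^{3/2}$. The numbers $\lambda\ln p-p$ for $p\le x$ are nonnegative and have sum $(1+o(1))W$. Hence

$$F\ge\sum_d s_d+{\sum}'(\lambda\ln p-p)-o(W),$$

where $\sum'$ runs over the primes $p\le x$ which are not among the $q$. This proves the first claim.

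Now fix $\eta>0$, and consider a prime $p\in[\eta x,(1-\eta)x]$ which is not in the list. If it is not among the $q$, it contributes at least $\eta x/2$ to $\sum'$. Otherwise it is assigned to some $d=pt$ with $t\ge2$, and $s_d\ge pt-p-t\ge p-2$. No $d$ receives two such primes, since $S<(\eta x)^2$. So there are only $o(W/x)=o(\lambda)$ such primes. As $\eta$ is arbitrary, the second claim follows. ∎

THEOREM 1. *For almost every source of delay $r\ge1$, every sequence of SRG's $G_n$ with $\|\mu-P_{G_n}\|\le n^{-1/2+o(1)}$ satisfies*

$$C(G_n)\ge(1-o(1))\,\Phi(n)/8r .$$

*If moreover $C(G_n)\sim\Phi(n)/8r$, then the following hold.*

(a) *All but a fraction $o(1)$ of the primes up to $(\ln n)/2r$ are each the index of exactly $r$ nonterminals. The other nonterminals have total index $o(\Phi(n))$.*

(b) *Each fixed $w\in L$ has at least $(1-o(1))\ln n/(12|w|\ln\ln n)$ derivations.*

*Proof.* Put $x=(\ln n)/2r$, so that $rW\sim\Phi(n)/8r$. We need only consider $n$ with $C=C(G_n)\le\Phi(n)$.

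Any possible sequence of at most $r$ steps has probability at least $C^{-r}=n^{-o(1)}$. Hence, for large $n$, all runs of $G_n$ begin with the $r$ marks common to $L$. By Lemma 1, $\phi$ is within $n^{-1/2+o(1)}$ of a fraction with denominator $q=\Lambda_0\cdots\Lambda_r$. Since $\sqrt{\Phi(n)}=o(\ln n)$, Lemma 2(i) gives $q\ge n^{1/2-o(1)}$. As $\Lambda_0\le C$, we obtain $\sum_{j=1}^r\ln\Lambda_j\ge(1-o(1))rx$.

Let $F_j$ be the quantity of Lemma 3 for the indices in $U_j$. The $U_j$ are disjoint and $\lambda x=2W$, so

$$C\ge\sum_{j=1}^r(F_j+\lambda\ln\Lambda_j-W)\ge\sum_{j=1}^rF_j+(1-o(1))rW .$$

Lemma 3 now gives the lower bound.

If $C\sim rW$, then each $F_j$ is $o(W)$. So all but $o(\lambda)$ primes $p\le x$ occur as indices in each of $U_1,\dots,U_r$. One such nonterminal for each $p$ and $j$ accounts for complexity $(1-o(1))rW$ in all. The rest have total index $o(W)$, so only $o(\lambda)$ primes can occur among them. This proves (a).

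If $w$ has at most $t$ derivations in an SRG $G$, then $P(w\mid G)$ has denominator at most $C(G)^{t|w|}$. By Lemma 2(ii),

$$\|\mu-P_G\|\ge\gamma_w\,C(G)^{-3t|w|}.\tag{1}$$

Since $\ln C(G_n)\le2\ln\ln n$, this proves (b). ∎

*Remark.* Some sources must be excluded, since one with rational probabilities is itself an SRG. The bound has an explicit form when $\phi$ is an algebraic irrational. Then $|\phi-h/q|\ge q^{-2-o(1)}$ by Roth (1955), and the same proof with $x=(\ln n)/4r$ gives $C(G_n)\ge(1-o(1))\Phi(n)/32r$.

## 4. A GRAMMAR CONSTRUCTION

We now show that the bound of Theorem 1 is attained. The basic component makes one accurate choice among many alternatives while it emits a known string.

DEFINITION. Let $u=u_1\cdots u_r$ be a string with $r\ge1$, and let $\beta_1,\dots,\beta_m$ be right sides of productions, with $m\ge2$. A *selector* for $u$ is a group of new nonterminals with their edges, one of them being the *root*, such that every run from the root derives some $u\beta_e$ in $r+1$ steps. The last edge is labeled by the *outcome* $e$, so the $\beta_e$ need not be distinct. The distribution of $e$ is the *law* of the selector.

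The point of the next lemma is that the leading terms do not depend on $m$.

LEMMA 4. *Fix $r$, $m$ and $\delta>0$. Let $x\to\infty$, and put $Q=\prod_{m^2<p\le x}p^r$. Let $K\ge x$ be an integer, and let $y$ be a probability vector with $m$ entries, each at least $\delta$. The following hold uniformly in $K$ and $y$.*

(i) *If $KQy$ is an integer vector, there is a selector with law $y$ which has $K$ edges at the root and at most $(2+o(1))rW$ others.*

(ii) *In any case, there is a selector with law within $Q^{-1+o(1)}$ of $y$ which has $K$ edges at the root and at most $(1+o(1))rW$ others.*

*Proof.* We begin with $mr$ nonterminals having one edge each: $Y_{j,e}\to u_{j+1}Y_{j+1,e}$ for $1\le j<r$, and $Y_{r,e}\to\beta_e$.

Call a vector $z\in\{0,\dots,p^r-1\}^{m-1}$ *light* if all base $p$ digits of its entries are less than $p/m$. For light $z$, write $z_e/p^r=\sum_{j=1}^rz_{e,j}p^{-j}$. The *chain* for $z$ consists of nonterminals $B_1,\dots,B_r$ with $p$ edges each.

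- For $j<r$, the nonterminal $B_j$ has $z_{e,j}$ edges $u_{j+1}Y_{j+1,e}$ for each $e<m$, and one edge $u_{j+1}B_{j+1}$. Its remaining edges are $u_{j+1}Y_{j+1,m}$.
- The nonterminal $B_r$ has $z_{e,r}$ edges $\beta_e$ for each $e<m$. Its remaining edges are $\beta_m$.

This is possible because $\sum_{e<m}z_{e,j}\le p-1$. From $B_1$, each outcome $e<m$ has probability $z_e/p^r$.

(i) Put $Z=KQy$. For each prime $p\mid Q$ let $z^{(p)}$ have entries $z^{(p)}_e\equiv(Q/p^r)^{-1}Z_e\pmod{p^r}$. By the Chinese remainder theorem,

$$Ky_e\equiv\sum_p z^{(p)}_e/p^r\pmod 1\qquad(e<m).$$

Dividing each digit by $m$ with remainder gives $z^{(p)}=mz'+z''$. Both $z'$ and $z''$ are light, since $p>m^2$. Build both chains, and give the root $m$ edges $u_1B_1$ into the first and one into the second.

The root now has $R=O(x/\ln x)$ edges. Let $\tau_e\in[0,R]$ be the sum, over these edges, of the conditional probability of outcome $e$. Then $t_e=Ky_e-\tau_e$ is an integer for $e<m$. It is also an integer for $e=m$, because $\sum_et_e=K-R$. Moreover $t_e\ge\delta x-R>0$. Give the root $t_e$ further edges $u_1Y_{1,e}$. The law is then $y$, and the chains have at most $2r\sum_{p\le x}p$ edges.

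(ii) Fix an integer $J$. Call $z$ *cheap* if $z\equiv cz'\pmod{p^r}$ with $z'$ light and $1\le c\le m^J$. When $z^{(p)}$ is cheap, the construction works with the single chain for $z'$, entered by $c$ edges. We show that most vectors are cheap.

Let $z$ be uniform, and write $z\equiv m^Js\pmod{p^r}$, so that $s$ is uniform. With braces denoting fractional parts, the residue of $m^is$ is light provided that $\{m^is_e/p^j\}<1/m$ for all $e<m$ and $1\le j\le r$. This condition says that digit $i+1$, in base $m$, of each of the $(m-1)r$ numbers $\{s_e/p^j\}$ is zero. If it holds for some $0\le i\le J$, then $z$ is cheap.

Each number $\{s_e/p^j\}$ is within $1/p$ of the corresponding base $p$ digit of $s_e$ divided by $p$, and those digits are independent and uniform. So, as $p\to\infty$, the numbers converge in distribution to independent uniform variables on $[0,1]$. The probability that $z$ is not cheap is therefore at most $\eta_J+o(1)$, where

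$$\eta_J=(1-m^{-(m-1)r})^{J+1}.$$

Now put $Z_e=\lfloor KQy_e\rfloor+\xi_e$ for $e<m$, with the $\xi_e$ independent and uniform on $\{0,\dots,\lfloor x\rfloor^{r+1}-1\}$. Choose $Z_m$ so that the sum is $KQ$. Then $Z/KQ$ is within $Q^{-1+o(1)}$ of $y$, and each $z^{(p)}$ is within $O(1/x)$ of uniform in total variation. The primes for which $z^{(p)}$ is not cheap thus have expected sum at most $(\eta_J+o(1))W$.

Fix $\xi$ which does at least this well, and apply the construction to $Z/KQ$. It uses at most $(1+\eta_J+o(1))rW$ edges outside the root. Since $\eta_J\to0$ as $J\to\infty$, the result follows. ∎

One selector suffices for a finite language. A recursive source must go on making accurate choices, and a second selector of full accuracy would spoil the constant. We shall instead mix $M+1$ selectors, each carrying about $1/M$ of the digits. The size of a selector is roughly quadratic in its number of digits, so the mixture is small.

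*Notation.* For integers $M\ge1$ and $\Delta\ge2$, put $v_0=1/\sigma$ and $v_i=(1+\Delta^{-i})/\sigma$ for $1\le i\le M$, where $\sigma$ makes the sum 1. Note that $\sigma<M+2$, so $v_i>1/(M+2)$.

LEMMA 5. *Fix $M$ and $m$. Let $T$ be a positive integer and $y$ a probability vector with $m$ entries. There are vectors $y^{(0)},\dots,y^{(M)}\in T^{-1}\mathbb Z^m$, each with sum 1 and within $O(\Delta/T)$ of $y$, such that $\sum_iv_iy^{(i)}$ is within $O(\Delta^{-M})$ of $y$.*

*Proof.* For $e<m$ let $Z=\lfloor Ty_e\rfloor$, and expand

$$\sigma(Ty_e-Z)=b_0+\sum_{i=1}^Mb_i\Delta^{-i}+\rho ,$$

with integers $0\le b_0<M+2$ and $0\le b_i<\Delta$, and with $0\le\rho<\Delta^{-M}$. Put $Ty^{(i)}_e=Z+b_i$ for $i\ge1$, and $Ty_e^{(0)}=Z+b_0-\sum_{i\ge1}b_i$. Then $T\sum_iv_iy_e^{(i)}=Ty_e-\rho/\sigma$. Choose the last entries to make each sum 1. ∎

THEOREM 2. *Let a source have delay at least $r\ge1$. For large $n$ and every integer $K\ge\ln n$, there is an SRG $G$ with language $L$ and $\chi^2(\mu\|P_G)\le1/n$. It is given by a list of edges in which the start symbol has $K$ edges and occurs in no right side. There are at most $(1+o(1))\Phi(n)/8r$ other edges, uniformly in $K$.*

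*Proof.* Fix $0<\eta<1$ and $M\ge1$. Put $\zeta=n^{-1/2-\eta/4}$ and $\Delta=\lceil n^{1/M}\rceil$. For a sequence $f$ of consecutive productions of the source, let $\theta(f)$ be the product of their probabilities.

The grammar chooses productions of the source one step before it emits their letters. For each production $\pi$ and each $0\le i\le M$ it has a nonterminal $H(\pi,i)$, which completes a derivation whose next production is known to be $\pi$. The construction has three parts.

1. If $\pi$ is $A\to a$, then $H(\pi,i)$ has the single edge $a$.

2. Let $\pi$ be $A\to aB$. A *continuation* $f$ of $\pi$ is either a final production $\pi'$ of $B$, or a pair $\pi'\pi''$ of consecutive productions starting at $B$. The outcomes are the pairs $(f,j)$ with $0\le j\le M$. Their right sides are $a'$ or $a'H(\pi'',j)$ respectively, where $a'$ is the letter of $\pi'$.

   The numbers $y_{f,j}=\theta(f)v_j$ form a probability vector whose entries are bounded below independently of $n$. Put $x'=2(\ln n)/M$ and $T=\lceil x'\rceil Q'$, where $Q'$ is the product in Lemma 4 for $x'$ and a string of length 1. Then $T=n^{2/M+o(1)}$, so $\Delta/T\to0$. Take the vectors $y^{(i)}$ of Lemma 5. By Lemma 4(i), make $H(\pi,i)$ the root of a selector for the string $a$ with law $y^{(i)}$. It has at most $(4+o(1))\Phi(n)/M^2$ edges in all.

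3. The start symbol is the root of a selector for the first $r$ letters of the strings of $L$. Its outcomes are the pairs $(f,j)$, where $f$ is either a complete derivation of $r+1$ steps or the first $r+2$ productions of a derivation. The right sides are $a'$ or $a'H(\pi'',j)$ respectively, where $a'$ is the letter of production $r+1$ and $\pi''$ is production $r+2$. Use Lemma 4(ii) with $x=(1+\eta)(\ln n)/2r$. The law is then within $\zeta$ of $\theta(f)v_j$.

If the source has $E$ productions, the number of edges outside the start symbol is at most

$$\left(\frac{(1+\eta)^2}{8r}+\frac{4E(M+1)}{M^2}+o(1)\right)\Phi(n).$$

Since $\eta$ may be small and $M$ large, it remains only to check the accuracy.

A derivation of a string $w$ in the source splits uniquely into an initial part $f_0$, as in step 3, and continuations $f_1,\dots,f_s$ with $s<|w|$. Let $g_t(j)$ be the probability that $G$ chooses $f_0,\dots,f_t$, the last outcome being $(f_t,j)$. Then

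$$g_0(j)=\theta(f_0)v_je^{O(\zeta)},\qquad g_{t+1}(j)=\sum_ig_t(i)\,y^{(i)}_{f_{t+1},j}.$$

All terms are positive, and Lemma 5 gives $\sum_iv_iy^{(i)}_{f,j}=\theta(f)v_je^{O(\zeta)}$. So, by induction,

$$g_t(j)=\theta(f_0\cdots f_t)\,v_j\,e^{O((t+1)\zeta)}.$$

Every terminating run of $G$ corresponds in this way to a derivation in the source. Summing over $j$ and over the derivations of $w$, we obtain $P(w\mid G)=\mu(w)e^{O(\zeta|w|)}$. A run of $G$ terminates with probability one, since termination is possible from each of its finitely many nonterminals. Hence

$$\chi^2(\mu\|P_G)=\sum_{w\in L}\frac{(\mu(w)-P(w\mid G))^2}{P(w\mid G)}\le O(\zeta^2)\sum_{w\in L}\mu(w)|w|^2e^{O(\zeta|w|)} .$$

The last sum is bounded, by the exponential tail, and $\zeta^2=o(1/n)$. ∎

Taking $K=\lceil\ln n\rceil$ and using Theorem 1, we have the following.

COROLLARY 1. *Every source of delay $r\ge1$ has $C_\mu(n)\le(1+o(1))\Phi(n)/8r$. Almost every such source has*

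$$C_\mu(n)\sim\frac{(\ln n)^2}{8r\ln\ln n}.$$

## 5. RESULTS ABOUT BEST GRAMMARS

To pass from the source to a sample, we must bound what a grammar can gain by fitting the sampling noise. This is our only use of slenderness.

LEMMA 6. *For a slender source, $n\,\mathrm{KL}(\hat\mu\|\mu)=O(\ln n)$ with probability one.*

*Proof.* Choose $c$ so that a string is longer than $c\ln n$ with probability at most $n^{-3}$. With probability one, $D_n$ contains no such string when $n$ is large. Merging the long strings into one cell then leaves the relative entropy unchanged, and leaves $s=O(\ln n)$ cells.

Agrawal (2020, Theorem I.3) shows that, for $n$ independent observations on $s$ cells, $\exp(n\,\mathrm{KL}(\hat\mu\|\mu)/2)$ has expectation at most $2^{s-1}$. Markov's inequality and the Borel–Cantelli lemma complete the proof. ∎

It follows by the triangle inequality that, with probability one and uniformly in $G$,

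$$\|\mu-P_G\|^2=O\big((\kappa(G)+\ln n)/n\big).\tag{2}$$

THEOREM 3. *For almost every slender source of delay $r\ge1$, with probability one, every sequence of best grammars satisfies*

$$C(\hat G_n)\sim\kappa(\hat G_n)\sim\frac{(\ln n)^2}{8r\ln\ln n}$$

*and has properties* (a) *and* (b) *of Theorem 1. For fixed $w\in L$ and $t\ge1$, every SRG in which $w$ has at most $t$ derivations has cost $\Omega(n^{1/(6t|w|+1)})$.*

*Proof.* Let $G$ be the grammar of Theorem 2 with $K=\lceil\ln n\rceil$. The ratio $\mu(D_n)/P(D_n\mid G)$ has expectation at most $(1+1/n)^n\le e$. So, with probability one, it is eventually at most $n^2$. By Lemma 6,

$$C(\hat G_n)\le\kappa(\hat G_n)\le C(G)+O(\ln n)\le(1+o(1))\Phi(n)/8r .$$

By (2), $\|\mu-P_{\hat G_n}\|\le n^{-1/2+o(1)}$, and Theorem 1 applies.

For the last claim, (1), (2) and $C\le\kappa$ give $(\kappa+\ln n)\,\kappa^{6t|w|}=\Omega(n)$. ∎

When the delay is 0, the distribution of the first mark must be written over the index of the start symbol alone. We show that this index then accounts for nearly all of the complexity.

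THEOREM 4. *Consider slender sources of delay 0 with $k$ possible first marks, and put $\alpha=(k-1)/(3k-1)$.*

(i) *For almost every such source, with probability one, the start symbol of $\hat G_n$ has index $n^{\alpha+o(1)}$, and the other nonterminals have total index $C'=O(\Phi(n))$.*

(ii) *Let $L$ be finite, and let $w\in L$ share its first mark with another string of $L$. For almost every distribution on $L$, with probability one, $C'=\Theta(\Phi(n))$, and $w$ has $\Omega(\ln n/\ln\ln n)$ derivations in $\hat G_n$.*

*Proof.* (i) Let $\nu$ be the distribution of the first mark, and let $\mu_a$ be $\mu$ conditioned on first mark $a$. Hats denote the empirical versions, and $n_a=n\hat\nu_a$.

The vector $\nu$ is a linear image of the probabilities of the start symbol, and it ranges over an open simplex. So, by the Borel–Cantelli lemma, almost every source satisfies

$$\|\nu-c/d\|\ge d^{-k/(k-1)-o(1)}\qquad(d\to\infty),\tag{3}$$

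and $\nu\ne c/d$, for all integer vectors $c=(c_a)$ with sum $d$. We shall use the relations $k\alpha/(k-1)=(1-\alpha)/2>\alpha$.

Given $c$ with all $c_a\ge\ln n$ and $d\le n$, we construct a grammar $G[c]$. For each $a$, take the grammar of Theorem 2 for $\mu_a$, with $r=1$ and $K=c_a$. If $\mu_a$ is concentrated on one string, take instead $c_a$ parallel edges followed by a path. Then identify the start symbols.

Let $P_a$ be the distribution of the grammar used for $a$. The product over the sample of the ratios $\mu_a(w)/P_a(w)$, where $a$ is the first mark of $w$, has expectation at most $e$. With probability one it is eventually at most $n^{k+2}$ for all the at most $n^k$ choices of $c$. The chain rule for relative entropy and Lemma 6 now give, uniformly in $c$,

$$\kappa(G[c])\le d+n\,\mathrm{KL}(\hat\nu\|c/d)/\ln2+O(\Phi(n)).\tag{4}$$

By Dirichlet's theorem (see Cassels, 1957) there is a $c$ with $d\le n^\alpha$ and $\|\nu-c/d\|=O(n^{-\alpha/(k-1)}/d)$. By (3), this $d$ is $n^{\alpha-o(1)}$. So $\|\hat\nu-c/d\|\le n^{-(1-\alpha)/2+o(1)}$. Using $\mathrm{KL}\le\chi^2$ in (4), we get $\kappa(\hat G_n)\le n^{\alpha+o(1)}$. Hence, by (2),

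$$\|\mu-P_{\hat G_n}\|\le n^{-(1-\alpha)/2+o(1)}.\tag{5}$$

From now on let $d\le n^{\alpha+o(1)}$ be the index of the start symbol of $\hat G_n$, and let $c_a$ be its number of edges with mark $a$. Each edge has probability $1/d$, so by (5) no edge has a mark outside the given $k$. By (3) and (5), $d=n^{\alpha+o(1)}$, and in particular $c_a\ge\ln n$. Compare $\hat G_n$ with $G[c]$ for this $c$. The chain rule and (4) give

$$C'+\sum_an_a\,\mathrm{KL}\big(\hat\mu_a\,\|\,P_{\hat G_n}(\cdot\mid a)\big)=O(\Phi(n)).\tag{6}$$

This proves (i).

(ii) Let $a$ be the first mark of $w$, and put $\psi=\mu_a(w)$. We first note that, for large $n$, no derivation of $w$ returns to the start symbol. Otherwise, by (6), the first return would have probability at least $n^{-\alpha-o(1)}$. Following it by a longest string of $L$, we would obtain a string outside $L$ with probability at least $n^{-\alpha-o(1)}$, contrary to (5).

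So $P_{\hat G_n}(w\mid a)=h/(c_aq)$ for an integer $h$. Here $q$ is the least common multiple, over the derivations of $w$, of the product of the indices met after the first step. By (6) and Lemma 6,

$$|\psi-h/(c_aq)|\le n^{-1/2+o(1)}.$$

We claim that $q>n^{1/20}$ for large $n$. Fix a small $\eta>0$, and let $N$ be the power of 2 with $N/2<n\le N$. If $q\le n^{1/20}$ and $n$ is large, then $(\nu,\psi)$ lies in the set of pairs satisfying

$$\|\nu-c/d\|\le N^{-(1-\alpha)/2+\eta},\qquad|\psi-h/(c_aq)|\le N^{-1/2+\eta}$$

for some $c,q,h$ with $d\le N^{\alpha+\eta}$, $q\le N^{1/20}$ and $0\le h\le c_aq$.

There are $O(N^{k(\alpha+\eta)})$ vectors $c$, and for each there are $O(N^{\alpha+\eta+1/10})$ pairs $(q,h)$. Since $k\alpha=(k-1)(1-\alpha)/2$, the set has measure $O(N^{\alpha-2/5+(2k+1)\eta})$. As $\alpha<1/3$, this is summable over the powers of 2. The map $\mu\mapsto(\nu,\psi)$ is a submersion, so it pulls null sets back to null sets. The claim follows by the Borel–Cantelli lemma.

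If $w$ has $t$ derivations, then $q\le(C')^{t|w|}$, so $t=\Omega(\ln n/\ln\ln n)$. Also $q$ divides $\Lambda^{|w|}$, where $\Lambda$ is the least common multiple of the indices of the nonterminals other than $A_1$. Thus $\ln\Lambda\ge x$ for $x=(\ln n)/(20|w|)$. Lemma 3 gives $C'\ge(1-o(1))W=\Omega(\Phi(n))$. ∎

## 6. CONCLUSIONS

For the sources covered by Theorem 3, the criterion of Van der Mude and Walker recovers the distribution, but its best grammars do not settle on any structure. They have at least $(1-o(1))\ln n/(2\ln\ln n)$ nonterminals, and nearly all their complexity is spent on primes which depend only on the sample size and the delay. This applies to $\{ab\}^+$, one of the original test languages, for almost every probability of continuing. A search which adds one nonterminal at each split must therefore go to unbounded depth, even though the source has two nonterminals.

The ambiguity which those authors found in one data set also turns out to be typical. It occurs for all large samples from almost every distribution on a finite language, provided that two strings of length at least 2 begin with the same letter.

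Two questions are not settled here. In Theorem 4(ii) we have the order of the secondary term $C'$, but not its constant. There the start symbol has so many edges that prime nonterminals can be shared between different first letters, and the constant may depend on the language. Also, for sources which are not slender we have determined $C_\mu(n)$ when the delay is positive, but we make no claim about best grammars for samples. Lemma 6 is not available for them, and the gain from fitting individual strings would have to be taken into account.
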